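\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ell}{\mathcal{E}}
\newcommand{\eqd}{\overset{d}{=}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Identifiability of Multi-view Co-expression Networks\\ under Arbitrary Mixing and Nonparametric Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
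A gene co-expression network can be inferred from pooled studies only if the distribution of the data separates it from sample correlations and batch effects. Pandeva et al.\ proved this for datasets that are invertible linear mixtures of multivariate $t$-distributed signal and noise loadings. We remove the rank assumption altogether. The loadings may outnumber the samples, have proportional mixing vectors, and have individual degrees of freedom. The data may also contain any finite sum of independent noise terms of unknown law, each of which has all moments, or is isotropic, or is confined to a proper subspace of gene space. The network, the number of signal loadings, their degrees of freedom and their mixing vectors remain identifiable, up to order, signs, one global scale, and the merging of parallel Cauchy loadings. We also identify the network for elliptical loadings with unknown generators. The proofs combine a functional equation for quadratic forms with a unique factorization theorem for convolutions of $t$-distributions.
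\end{abstract}

\section{Introduction}

Transcriptome compendia collect measurements from many laboratories and experimental designs. A common summary of such data is the gene co-expression network (GCN), a graph on the genes that is often read off from the zero pattern of a precision matrix $\Theta$. The samples in a compendium are correlated, and every study adds its own technical variation. Before estimating $\Theta$, one should therefore ask whether the distribution of the data determines it.

Pandeva, Jonker, Hamoen, Mooij and Forr\'e \cite{pandeva2024} answered this question for their model MVTLASSO. Each study, or \emph{view}, is a matrix of $p$ genes by $n_d$ samples of the form $\bX_d=\bS_dA_d+\bZ_dB_d$. The columns of $\bS_d$, the \emph{gene loadings}, are independent $t$-distributed vectors with dispersion matrix $\Sigma=\Theta^{-1}$, and the columns of $\bZ_d$ are isotropic $t$-distributed noise. Their Proposition~2.1 identifies $\Sigma$ and the \emph{sample loadings} $A_d,B_d$ up to scale and order.

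That result requires the rows of $A_d$ and $B_d$ to be linearly independent. Signal and noise then occupy complementary subspaces of sample space, so the noise can be removed exactly by a linear map. This excludes full-rank measurement error, even of Gaussian type. It also excludes studies with more active biological processes than samples, and processes that the experimental design always activates together.

This paper shows that none of these restrictions is needed. Theorem~\ref{thm:main} identifies the signal part of the model for sample loadings of any size and rank, under a large nonparametric class of noise. It applies even to the law of a single sample, $n_d=1$. It thus covers two situations outside the usual theory of overcomplete independent component analysis (ICA) \cite{kagan1973,eriksson2004,wang2026}: proportional mixing vectors, and non-Gaussian noise with unknown dependence. Theorem~\ref{thm:elliptical} treats elliptical loadings with unknown generators. Section~\ref{sec:sharp} explains why the remaining assumptions are there. Earlier work is reviewed in Appendix~\ref{app:related}, and the proofs are in Appendices~\ref{app:ident} and~\ref{app:t}.

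\section{Co-Expression Inference under Arbitrary Mixing}

We first describe the noise and the generative model, and then state the guarantees in Section~\ref{sec:guarantees}. Throughout, $p\ge2$, and a matrix is \emph{scalar} if it is a multiple of $\mathbb I_p$.

\begin{definition}\label{def:background}
A random $p\times n$ matrix is a \emph{background} if it is a sum of finitely many independent terms $\bW$, each of one of the following types:
\begin{enumerate}
\item \emph{residual}: $\bW$ has finite moments of all orders;
\item \emph{isotropic}: $O\bW\eqd\bW$ for every orthogonal $p\times p$ matrix $O$;
\item \emph{confined}: $w^\top\bW=0$ almost surely for some non-random $w\in\R^p\setminus\{0\}$, which may depend on the term.
\end{enumerate}
\end{definition}

The number of terms, their laws and the vectors $w$ are all unknown. Residual terms include constants and Gaussian, log-normal or Poisson errors, with any dependence across genes and samples. Isotropic terms include $\bZ_dB_d$. Confined terms include batch effects $C\mathbf H$, where $C$ is a fixed matrix of rank less than $p$ and $\mathbf H$ is any random matrix. Every matrix with independent rows is a background, because it is a sum of $p$ confined terms. Isotropic and confined terms need not have any moments.

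\begin{definition}\label{def:model}
The views $\bX_d\in\R^{p\times n_d}$, $d=1,\dots,D$, have a \emph{$t$-representation} if
\[
\bX_d\eqd\bS_dA_d+\bZ_dB_d+\bE_d ,
\]
where, for each $d$:
\begin{enumerate}
\item $A_d\in\R^{k_d\times n_d}$ and $B_d\in\R^{r_d\times n_d}$ are non-random and have no zero rows, with $k_d\ge1$ and $r_d\ge0$;
\item column $j$ of $\bS_d$ has law $t_p(\nu_{dj},\mu_d,\Sigma)$, where $0<\nu_{dj}<\infty$ and $\Sigma\succ0$ is not scalar;
\item column $j$ of $\bZ_d$ has law $t_p(\nu'_{dj},0,\sigma_d^2\mathbb I_p)$, where $0<\nu'_{dj}<\infty$ and $\sigma_d>0$;
\item $\bE_d$ is a background, and $\bE_d$ and all columns of $\bS_d$ and $\bZ_d$ are mutually independent;
\item no two Cauchy columns (one degree of freedom) of $\bS_d$ have proportional rows in $A_d$, and likewise for $\bZ_d$ and $B_d$.
\end{enumerate}
\end{definition}

The last condition is a normalization. Cauchy laws are stable, so two such columns can be merged into one, with the change of location absorbed by $\bE_d$. MVTLASSO is the special case in which $\bE_d=0$, all degrees of freedom equal one number $\nu>2$, and $(A_d^\top|B_d^\top)$ is square and invertible. Sparsity of $\Theta$ plays no role in what follows.

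\subsection{Identifiability Guarantees}\label{sec:guarantees}

Superscripts $(1)$ and $(2)$ distinguish two representations, and $\one$ is a vector of ones. Our main result describes exactly when two $t$-representations give the same law to every view.

\begin{theorem}\label{thm:main}
Let $\bX_1,\dots,\bX_D$ have two $t$-representations.
\begin{enumerate}[(a)]
\item We have $k_d^{(1)}=k_d^{(2)}$ for all $d$, and there are signed permutation matrices $P_{A_d}$ and one constant $c>0$ such that
\[
A_d^{(2)}=c\,P_{A_d}A_d^{(1)},\qquad \Sigma^{(2)}=\Sigma^{(1)}/c^2 .
\]
Columns matched by $P_{A_d}$ have equal degrees of freedom, and $\mu_d\one^\top A_d+\bZ_dB_d+\bE_d$ has the same law in both representations. Conversely, these relations imply that the two representations give the same law to every view.
\item Suppose that the backgrounds consist of residual and confined terms only. Then $r_d^{(1)}=r_d^{(2)}$, and there are signed permutation matrices $P_{B_d}$ and constants $c_d>0$ such that
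\[
B_d^{(2)}=c_d\,P_{B_d}B_d^{(1)},\qquad \sigma_d^{(2)}=\sigma_d^{(1)}/c_d .
\]
Matched columns have equal degrees of freedom, and $\mu_d\one^\top A_d+\bE_d$ has the same law in both representations.
\item If $\bE_d\eqd-\bE_d$ in both representations, then $\mu_d\one^\top A_d$ is the same in both. If, moreover, $A_d^{(1)}$ has full row rank and $\mu_d^{(1)}\neq0$, then there is a sign $\varepsilon_d$ such that $\varepsilon_dP_{A_d}$ is a permutation matrix and $\mu_d^{(2)}=\varepsilon_d\mu_d^{(1)}/c$.
\end{enumerate}
\end{theorem}

In particular $\Theta^{(2)}=c^2\Theta^{(1)}$, so the GCN is identifiable. For MVTLASSO the three parts give Proposition~2.1 of \cite{pandeva2024}, together with signs that are left out there. The signs are unavoidable, since $\bS_dA_d=(-\bS_d)(-A_d)$.

We next drop the $t$-distribution. Write $\Ell_N(\mu,Q,\psi)$ for the elliptical law on $\R^N$ with characteristic function $e^{ix^\top\mu}\psi(x^\top Qx)$, where $Q\succeq0$, and call $\psi$ its \emph{generator}. We treat two settings at once by fixing one of two meanings of the word \emph{tame}:
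\begin{itemize}
\item[(G)] a random vector is tame if it is Gaussian, possibly degenerate;
\item[(M)] a random vector is tame if it has finite moments of all orders.
\end{itemize}

\begin{theorem}\label{thm:elliptical}
Fix setting (G) or (M). Let $\bX_1,\dots,\bX_D$ have two representations $\bX_d\eqd\bS_dA_d+\bE_d$ with the following properties. The matrix $A_d$ is non-random and has $k_d\ge1$ rows, all nonzero. Column $j$ of $\bS_d$ has law $\Ell_p(\mu_{dj},\Sigma,\psi_{dj})$ and is not tame, and $\Sigma\succ0$ is not scalar. The matrix $\bE_d$ is a background whose residual terms are tame, and $\bE_d$ and the columns of $\bS_d$ are mutually independent.
\begin{enumerate}[(a)]
\item $\Sigma^{(2)}$ is a positive multiple of $\Sigma^{(1)}$, and the rows of $A_d^{(1)}$ and of $A_d^{(2)}$ determine the same set of lines through the origin.
\item Suppose that all columns in representation $i$ share one generator $\psi^{(i)}$, and that no $A_d^{(i)}$ has two proportional rows. Then $k_d^{(1)}=k_d^{(2)}$ and $A_d^{(2)}=cP_{A_d}A_d^{(1)}$, with signed permutation matrices $P_{A_d}$ and one constant $c>0$. If $\psi^{(1)}=\psi^{(2)}$, then also $\Sigma^{(2)}=\Sigma^{(1)}/c^2$.
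\end{enumerate}
\end{theorem}

For the network alone, even independence of the gene loadings can be dropped. The next statement covers matrix-variate $t$-distributed signals, and centered elliptical loadings mixed by an independent random matrix.

\begin{corollary}\label{cor:dependent}
Fix setting (G) or (M). Let $\bX$ have two representations $\bX\eqd\Sigma^{1/2}\bU+\bE$, where $\Sigma\succ0$ is not scalar, $\bU$ is isotropic, and $\bE$ is an independent background with tame residual terms. If $\bU^{(1)}u$ is not tame for some vector $u$, then $\Sigma^{(2)}$ is a positive multiple of $\Sigma^{(1)}$.
\end{corollary}

The proof in \cite{pandeva2024} finds the directions of the mixing vectors by scalar ICA theory, and then inverts the mixing to read off $\Sigma$. No such inverse exists here. We instead apply a differential operator to the logarithm of the characteristic function. It removes every summand that has a continuous symmetry which the loading of interest lacks. Loadings with proportional mixing vectors share all their symmetries, and we separate them by the analytic properties of the $t$-distribution.

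\section{Role of the Assumptions}\label{sec:sharp}

All examples below have one view with one sample, and $\bS,\bS'$ are independent centered vectors.

\paragraph{Non-scalar dispersion.} If $\Sigma$ were allowed to be scalar, each centered loading would be an isotropic term. In $\bX=\bS+\bS'$ the second summand could be counted as signal or as background, so $k$ would not be determined. For the same reason, Theorem~\ref{thm:main}(b) has to exclude isotropic background terms.

\paragraph{Tails.} Suppose that residual terms were only required to have moments up to a fixed order $m$. Let $\bS,\bS'$ be $t$-distributed with more than $m$ degrees of freedom and with non-scalar, non-proportional dispersion matrices. Either summand of $\bS+\bS'$ could be the signal, so the network would not be identifiable. The same example with tame $\bS,\bS'$ shows that Theorem~\ref{thm:elliptical} has to exclude tame loadings.

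\paragraph{Proportional rows.} If $\bS,\bS'\sim t_p(1,0,\Sigma)$, then $\bS+\bS'\eqd2\bS$. Hence the last condition of Definition~\ref{def:model} is needed, and Theorem~\ref{thm:main} says that no other such coincidence occurs among $t$-distributions. For unknown generators, $\bS+\bS'$ is elliptical whenever $\bS$ and $\bS'$ are elliptical with the same dispersion matrix. So Theorem~\ref{thm:elliptical}(b) has to exclude proportional rows.

\paragraph{Ellipticity.} If a loading is $\Sigma^{1/2}\xi$, where $\xi$ has independent coordinates, then it is a sum of $p$ independent confined terms. It cannot be told apart from the background, whatever its tails are.

\section{Discussion}

The network in the multi-view $t$-model is identifiable without any rank condition on the sample loadings and without a parametric model for the noise. The same holds for the number of signal loadings, their degrees of freedom and their mixing vectors. The information about the network comes from the elliptical symmetry of the loadings, and it is already present in the law of any one sample that carries signal.

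Like those of \cite{pandeva2024}, our results concern the laws of the views. They give no estimator and no error rate. In practice each view is observed once, so consistent estimation will need replication or further structure. A quantitative version of Lemma~\ref{lem:functional} would be a natural first step in this direction.

\begin{thebibliography}{99}\small
\bibitem{anderson2014} M.~Anderson, G.-S.~Fu, R.~Phlypo, and T.~Adal{\i}. Independent vector analysis: identification conditions and performance bounds. \emph{IEEE Trans.\ Signal Process.}, 62, 2014.
\bibitem{berg2008} C.~Berg and C.~Vignat. Linearization coefficients of Bessel polynomials. arXiv:math/0506458, 2005.
\bibitem{chen2026} X.~Chen, P.~R.~Hansen, and C.~Tong. Convolution skew-$t$ distributions. arXiv:2610.41171, 2026.
\bibitem{comon1994} P.~Comon. Independent component analysis, a new concept? \emph{Signal Process.}, 36:287--314, 1994.
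\bibitem{cruz1982} A.~Cruz and J.~Sesma. Zeros of the Hankel function of real order and of its derivative. \emph{Math.\ Comp.}, 39:639--645, 1982.
\bibitem{eriksson2004} J.~Eriksson and V.~Koivunen. Identifiability, separability, and uniqueness of linear ICA models. \emph{IEEE Signal Process.\ Lett.}, 11:601--604, 2004.
\bibitem{forre2026} P.~Forr\'e. Foundations of independent component analysis. arXiv:2608.13229, 2026.
\bibitem{gassiat2022} E.~Gassiat, S.~Le~Corff, and L.~Leh\'ericy. Deconvolution with unknown noise distribution is possible for multivariate signals. \emph{Ann.\ Statist.}, 50, 2022.
\bibitem{ghurye1962} S.~G.~Ghurye and I.~Olkin. A characterization of the multivariate normal distribution. \emph{Ann.\ Math.\ Statist.}, 33:533--541, 1962.
\bibitem{gutch2012} H.~W.~Gutch and F.~J.~Theis. Uniqueness of linear factorizations into independent subspaces. \emph{J.\ Multivariate Anal.}, 112, 2012.
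\bibitem{hamana2019} Y.~Hamana, H.~Matsumoto, and T.~Shirai. On the zeros of the Macdonald functions. \emph{Opuscula Math.}, 39(3), 2019.
\bibitem{hansen2024} P.~R.~Hansen and C.~Tong. Convolution-$t$ distributions. arXiv:2404.00864, 2024.
\bibitem{kagan1973} A.~M.~Kagan, Yu.~V.~Linnik, and C.~R.~Rao. \emph{Characterization Problems in Mathematical Statistics}. Wiley, 1973.
\bibitem{dlmf} \emph{NIST Digital Library of Mathematical Functions}, Chapter 10. \url{https://dlmf.nist.gov/10}.
\bibitem{pandeva2023} T.~Pandeva and P.~Forr\'e. Multi-view independent component analysis with shared and individual sources. In \emph{UAI}, 2023.
\bibitem{pandeva2024} T.~Pandeva, M.~Jonker, L.~Hamoen, J.~Mooij, and P.~Forr\'e. Robust multi-view co-expression network inference. arXiv:2409.19991, 2024.
\bibitem{wang2026} K.~Wang and A.~Seigal. Identifiability of overcomplete independent component analysis. \emph{Bernoulli}, 32(3):1713--1736, 2026.
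\bibitem{watson1944} G.~N.~Watson. \emph{A Treatise on the Theory of Bessel Functions}. Cambridge University Press, 2nd edition, 1944.
\end{thebibliography}

\appendix

\section{Related Work}\label{app:related}

Identifiability results for linear mixtures can be divided by whether the sources are scalars or vectors.

\emph{Scalar sources} are covered by the theory of Kagan, Linnik and Rao \cite{kagan1973} and its applications to ICA \cite{comon1994,eriksson2004}. The directions of the mixing vectors of non-Gaussian sources are identifiable for any number of sources. Wang and Seigal \cite{wang2026} characterize identifiability when one source may be Gaussian. Forr\'e \cite[Theorem~6.12]{forre2026} identifies Gaussian-free sources under arbitrary Gaussian noise for full-rank mixing, and \cite{pandeva2023} treats several views with Gaussian noise. Applied gene by gene, this theory already gives the lines in Theorem~\ref{thm:elliptical}(a) when the background is Gaussian. It does not separate sources on the same line, and it does not give their dispersion across genes. Gassiat, Le~Corff and Leh\'ericy \cite{gassiat2022} allow noise of unknown law, provided that it has independent blocks and the signal is light-tailed.

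\emph{Vector sources} appear in the Ghurye--Olkin theorem \cite{ghurye1962}, in independent vector analysis \cite{anderson2014} and in independent subspace analysis \cite{gutch2012}, with invertible coefficient or mixing matrices. The closest results to ours are those of \cite{pandeva2024}, whose appendix also treats elliptical loadings under the rank condition, and the identification of convolution-$t$ and convolution skew-$t$ distributions in \cite{hansen2024,chen2026}. In these works the summands lie in linearly independent subspaces. In Theorem~\ref{thm:separation} and Corollary~\ref{cor:factorization} the subspaces may overlap or coincide.

Our proofs borrow several ideas. Eliminating the summands of a logarithmic characteristic function one at a time, and then applying the theorems of Marcinkiewicz and Cram\'er, is the classical Darmois--Skitovich method \cite{kagan1973}. That method uses commuting translations. Our symmetries do not commute, and Lemma~\ref{lem:annihilator} handles this by an explicit form of the Ore condition for differential operators with polynomial coefficients. Bessel polynomials are a standard tool for convolutions of $t$-distributions \cite{berg2008}. The motion of the zeros of Hankel and Macdonald functions with the order is studied in \cite{cruz1982,hamana2019}. We derive the monotonicity that we need (Lemma~\ref{lem:zeros}) from a formula in Watson's treatise \cite{watson1944}, and claim no priority for it.

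\section{Identifiability}\label{app:ident}

We work first in $\R^N$ and return to matrices afterwards. A \emph{field} is an operator $V=v(x)\cdot\nabla$, where $v:\R^N\to\R^N$ is constant or linear. It is \emph{transversal} to a quadratic form $q$ if $q$ does not divide $Vq$ in $\R[x]$. Smooth means $C^\infty$, and derivatives of continuous functions are taken in the sense of distributions.

\begin{lemma}\label{lem:annihilator}
Let $V_1,\dots,V_m$ be fields. There are monic real polynomials $\chi_1,\dots,\chi_m$, with $\chi_l$ a monomial whenever $V_l$ is constant, such that
\[
L=\chi_m(V_m)\cdots\chi_1(V_1)
\]
annihilates every distribution $F$ on an open set that satisfies $V_lF=0$ for at least one $l$.
\end{lemma}

\begin{proof}
We use induction on $m$, with $L=1$ for $m=0$. Let $L'$ be the operator for $V_1,\dots,V_{m-1}$, and put $V=V_m$. Let $\mathcal D_r$ be the finite-dimensional real span of the operators $x^\beta\partial^{\beta'}$ with $|\beta|+|\beta'|\le r$. Choose $r$ with $L'\in\mathcal D_r$.

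The map $\ad V:T\mapsto VT-TV$ is a derivation. If $V$ is linear, it sends each $x_i$ and each $\partial_i$ to a linear combination of these generators. If $V$ is constant, it sends them to constants. So $\ad V$ preserves $\mathcal D_r$, and in the constant case it is nilpotent there. Let $\chi_m$ be its characteristic polynomial on $\mathcal D_r$.

If $VF=0$, then $V(TF)=\big((\ad V)T\big)F$ for all $T\in\mathcal D_r$. Iterating and using the Cayley--Hamilton theorem gives
\[
\chi_m(V)L'F=\big(\chi_m(\ad V)L'\big)F=0 .
\]
If $V_lF=0$ for some $l<m$, then already $L'F=0$.
\end{proof}

The next lemma is the main analytic step. Its point is that smoothness holds up to and including the origin.

\begin{lemma}\label{lem:functional}
Let $q$ be a positive semi-definite quadratic form of rank at least two, and let $\Omega$ be an open ball centered at $0$. Suppose that
\[
f(q(x))=R(x)+\sum_{l=1}^mF_l(x),\qquad x\in\Omega,
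\]
where $f$ and the $F_l$ are continuous complex-valued functions, $R$ is smooth, and $V_lF_l=0$ for fields $V_l$ transversal to $q$. Then $f$ is smooth on $[0,\delta)$ for some $\delta>0$. If $R$ is a polynomial, then $f$ is a polynomial on $[0,\delta)$.
\end{lemma}

\begin{proof}
Take $L$ from Lemma~\ref{lem:annihilator}. Let $K=\sum_l\deg\chi_l$, let $h$ be the same sum over the constant fields only, and put $\gamma=2K-h$.

\emph{Step 1: the action of $L$ on functions of $q$.} The operator $L$ is a linear combination of products of fields, and each product contains exactly $h$ constant fields. For a polynomial $c$ and a smooth function $g$,
\[
V\big[c\cdot g^{(j)}(q)\big]=(Vc)\,g^{(j)}(q)+c\,(Vq)\,g^{(j+1)}(q).
\]
Linear fields preserve the degree of a homogeneous polynomial, and constant fields lower it by one. By induction,
\begin{equation}\label{eq:chain}
L[g\circ q]=\sum_{j=0}^Kc_j\cdot g^{(j)}\circ q,\qquad c_K=\prod_l(V_lq)^{\deg\chi_l},
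\end{equation}
where $c_j$ does not depend on $g$ and is homogeneous of degree $2j-h$ (zero if $2j<h$).

The form $q$ is irreducible in $\R[x]$, since its real zero set contains no hyperplane. It is therefore prime, and by transversality it does not divide $c_K$.

\emph{Step 2: a functional that isolates $c_K$.} On the space of real homogeneous polynomials of degree $\gamma$, choose a linear functional that vanishes on the multiples of $q$ and equals $1$ at $c_K$. A homogeneous polynomial that vanishes on $\{q=1\}$ vanishes on the open set $\{q>0\}$ and so is zero. Hence evaluations at points of $\{q=1\}$ span the dual space, and our functional is a finite sum $P\mapsto\sum_i\lambda_iP(\omega_i)$ with $q(\omega_i)=1$. Extend it to arbitrary functions by
\[
\Lambda[P]=\tfrac12\sum_i\lambda_i\big(P(\omega_i)+(-1)^\gamma P(-\omega_i)\big).
\]
Then $\Lambda[c_K]=1$. Moreover, $\Lambda[P]=0$ for every homogeneous polynomial $P$ of degree $j<\gamma$. If $\gamma-j$ is odd, this holds by parity. If it is even, then $\Lambda[P]=\Lambda[q^{(\gamma-j)/2}P]=0$.

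\emph{Step 3: a formula for $f^{(K)}$.} Choose $r_0>0$ such that $r\omega_i\in\frac12\Omega$ for all $i$ and $|r|<r_0$. Let $\rho$ be a smooth probability density with compact support in $(\frac12,2)$, and define
\[
F^\rho(x)=\int F(tx)\rho(t)\,dt\quad(x\in\tfrac12\Omega),\qquad f_\rho(s)=\int f(t^2s)\rho(t)\,dt .
\]
Then $f_\rho$ is smooth for $s>0$ and $(f\circ q)^\rho=f_\rho\circ q$. Also $V_lF_l^\rho=0$, because $V_l[F_l(t\,\cdot)]$ is a multiple of $(V_lF_l)(t\,\cdot)$. Thus $L[f_\rho\circ q]=LR^\rho$ on $\frac12\Omega$, and this holds pointwise where $q>0$. By \eqref{eq:chain}, for $\omega=\pm\omega_i$ and $0<r<r_0$,
\[
\sum_{j=0}^Kr^{2j-h}c_j(\omega)f_\rho^{(j)}(r^2)=(LR^\rho)(r\omega).
\]
Applying $\Lambda$ in the variable $\omega$ gives $r^\gamma f_\rho^{(K)}(r^2)=\Lambda[(LR^\rho)(r\,\cdot)]$.

Let the support of $\rho$ shrink to $1$. Then $f_\rho\to f$ and $LR^\rho\to LR$ locally uniformly, so
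\begin{equation}\label{eq:fK}
f^{(K)}(s)=s^{-\gamma/2}u(\sqrt s),\qquad u(r):=\Lambda[(LR)(r\,\cdot)],
\end{equation}
as distributions on $(0,r_0^2)$. The right side is smooth there, so the identity holds classically.

\emph{Step 4: behavior at the origin.} The function $u$ is smooth on $(-r_0,r_0)$ and satisfies $u(-r)=(-1)^\gamma u(r)$. Its $j$th derivative at $0$ is $\Lambda$ applied to a homogeneous polynomial of degree $j$, so it vanishes for $j<\gamma$. Therefore $u(r)/r^\gamma$ is smooth and even.

If $y(r)$ is smooth and even, so is $y'(r)/(2r)$. Iterating, all derivatives of $s\mapsto y(\sqrt s)$ extend continuously to $s=0$; this is Whitney's observation on even functions. By \eqref{eq:fK}, $f^{(K)}$ is smooth on $[0,r_0^2)$, and hence so is $f$. If $R$ is a polynomial, then $u(r)/r^\gamma$ is an even polynomial, so $f^{(K)}$ and $f$ are polynomials.
\end{proof}

Call a random vector \emph{transversal} to $q$ if its characteristic function is invariant under the flow of some field transversal to $q$. We identify $\R^{p\times n}$ with $\R^{pn}$ through the trace inner product. If $\bS\sim\Ell_p(0,\Sigma,\psi)$ with $\Sigma\succ0$, and $a\in\R^n\setminus\{0\}$, then $\bS a^\top$ has characteristic function $\psi\circ q_{a,\Sigma}$, where
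\[
q_{a,\Sigma}(T)=(Ta)^\top\Sigma\,(Ta).
\]
This form has rank $p\ge2$. Its kernel determines the line through $a$, and $T\mapsto Ta$ is onto. Hence
\begin{equation}\label{eq:forms}
q_{a,\Sigma}=q_{a',\Sigma'}\iff a'=\lambda a\ \text{ and }\ \Sigma'=\Sigma/\lambda^2\ \text{ for some }\lambda\ne0 .
\end{equation}

\begin{lemma}\label{lem:transversal}
\begin{enumerate}[(a)]
\item Let $q,q'$ be nonzero, non-proportional, positive semi-definite forms. A random vector whose characteristic function is a function of $q'$ is transversal to $q$.
\item A confined matrix is transversal to $q_{a,\Sigma}$.
\item An isotropic matrix is transversal to $q_{a,\Sigma}$ if $\Sigma$ is not scalar.
\end{enumerate}
\end{lemma}

\begin{proof}
A nonzero semi-definite form divides neither a nonzero linear form nor an indefinite quadratic form. In each case we find an invariance for which $Vq$ is one of these.

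(a) If there is $w\in\ker q'\setminus\ker q$, take $V=w\cdot\nabla$. Then $Vq'=0$, and $Vq$ is a nonzero linear form. Otherwise $\ker q'\subseteq\ker q$, and in suitable linear coordinates $q'=\sum_{i\le r}y_i^2$ and $q=\sum_{i\le r}\lambda_iy_i^2$. The $\lambda_i$ are not all equal, say $\lambda_1\ne\lambda_2$. For $V=y_1\partial_{y_2}-y_2\partial_{y_1}$ we get $Vq'=0$ and $Vq=2(\lambda_2-\lambda_1)y_1y_2$.

(b) If $w^\top\bW=0$, the characteristic function of $\bW$ is invariant under $T\mapsto T+t\,wa^\top$. The corresponding field sends $q_{a,\Sigma}$ to the nonzero linear form $2|a|^2w^\top\Sigma Ta$.

(c) Let $u_1,u_2$ be orthonormal eigenvectors of $\Sigma$ with eigenvalues $\lambda_1\neq\lambda_2$, and put $C=u_2u_1^\top-u_1u_2^\top$. The characteristic function is invariant under $T\mapsto e^{tC}T$. The corresponding field sends $q_{a,\Sigma}$ to $2(\lambda_2-\lambda_1)(u_1^\top Ta)(u_2^\top Ta)$.
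\end{proof}

Call a function \emph{tame} if, near the origin of its domain, it is a polynomial in setting (G), or smooth in setting (M). We use two classical facts, both of which reduce to dimension one by projection.
\begin{itemize}
\item[(T1)] A random vector is tame if and only if the logarithm of its characteristic function is tame. In (G) this is Marcinkiewicz's theorem \cite[Lemma~1.4.2]{kagan1973}. In (M) it is the relation between moments and derivatives at the origin.
\item[(T2)] If a sum of independent vectors is tame, then each summand is tame. In (G) this is Cram\'er's theorem. In (M) it follows from Fubini's theorem.
\end{itemize}
We can now isolate one elliptical summand of a convolution.

\begin{theorem}\label{thm:separation}
Let $Q\succeq0$ have rank at least two, and put $q(x)=x^\top Qx$. Suppose that
\[
\bU^{(1)}+\sum_l\bW_l^{(1)}\eqd\bU^{(2)}+\sum_l\bW_l^{(2)},
\]
where each side is a finite sum of independent vectors, $\bU^{(i)}\sim\Ell_N(0,Q,\psi^{(i)})$, and every $\bW_l^{(i)}$ is tame or transversal to $q$. Then $\log\psi^{(1)}-\log\psi^{(2)}$ is tame. In particular, if $\bU^{(2)}=0$, then $\bU^{(1)}$ is tame.
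\end{theorem}

\begin{proof}
On a small ball around $0$, all the characteristic functions have continuous logarithms that vanish at $0$, and these add under convolution. The logarithm $F$ belonging to a transversal summand is locally invariant under the flow of a transversal field $V$, so $VF=0$. The logarithms belonging to the tame summands combine into one tame function $R$. Apply Lemma~\ref{lem:functional} to $f=\log\psi^{(1)}-\log\psi^{(2)}$. The last claim follows from (T1).
\end{proof}

For a single view we obtain the following result, in which every loading may have its own dispersion matrix. Part (b) uses Theorem~\ref{thm:bessel}, whose proof is independent of this appendix.

\begin{theorem}\label{thm:single}
Let $\bX\in\R^{p\times n}$ have two representations
\[
\bX\eqd\sum_{j=1}^{k}\bS_ja_j^\top+\bE,\qquad k\ge0,
\]
with independent summands. Here $a_j\ne0$, the vector $\bS_j\sim\Ell_p(\mu_j,\Sigma_j,\psi_j)$ is not tame, $\Sigma_j\succ0$, and $\bE$ is a background with tame residual terms. Assume that no $\Sigma_j^{(i)}$ is scalar, or that both backgrounds consist of residual and confined terms. Put $q_j=q_{a_j,\Sigma_j}$.
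\begin{enumerate}[(a)]
\item Let $q$ be one of the forms $q_j^{(i)}$, and let $J^{(i)}$ be the set of $j$ with $q_j^{(i)}=\beta_j^{(i)}q$ for some $\beta_j^{(i)}>0$. Then $J^{(1)}$ and $J^{(2)}$ are both nonempty, and the function
\begin{equation}\label{eq:difference}
\sum_{j\in J^{(1)}}\log\psi_j^{(1)}(\beta_j^{(1)}s)-\sum_{j\in J^{(2)}}\log\psi_j^{(2)}(\beta_j^{(2)}s)
\end{equation}
is tame.
\item Suppose that $\bS_j\sim t_p(\nu_j,\mu_j,\Sigma_j)$ in both representations, and that neither has two Cauchy loadings with proportional forms. Then the multiset of pairs $(\nu_j,q_j)$ is the same in both.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Move the constants $\mu_ja_j^\top$ into the background, so that the loadings are centered. Let $\bU^{(i)}$ be the sum of the terms $\bS_ja_j^\top$ with $j\in J^{(i)}$. Its characteristic function is $\prod_{j\in J^{(i)}}\psi_j^{(i)}(\beta_j^{(i)}q)$. Every other summand is tame or, by Lemma~\ref{lem:transversal}, transversal to $q$. Theorem~\ref{thm:separation} shows that \eqref{eq:difference} is tame. One of the two sets is nonempty, say $J^{(1)}$. If $J^{(2)}$ were empty, then $\bU^{(1)}$ would be tame. By (T2), so would the loadings in $J^{(1)}$, a contradiction.

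(b) Fix $q$ and substitute $s=x^2$ in \eqref{eq:difference}. The result is smooth near $x=0$. By \eqref{eq:generator}, its terms are $\pm\log M_{\nu_j/2}(\sqrt{\nu_j\beta_j}\,|x|)$. Collect equal terms and apply Theorem~\ref{thm:bessel}. Every pair $(\nu,\beta)$ with $\nu\ne1$ occurs equally often in the two representations, and the two sums of $\sqrt{\beta_j}$ over the Cauchy loadings in $J^{(i)}$ agree. Each of these sums has at most one term, so the Cauchy loadings match as well. Repeat this for each class of proportional forms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work in setting (M), where $t$-distributions are not tame.

(a) The matrix $\bZ_dB_d$ is isotropic, so $\bZ_dB_d+\bE_d$ is a background. Theorem~\ref{thm:single}(b) gives a bijection between the signal columns of view $d$ that preserves the degrees of freedom and the forms. By \eqref{eq:forms}, matched rows satisfy $a^{(2)}=\lambda a^{(1)}$ with $\Sigma^{(2)}=\Sigma^{(1)}/\lambda^2$. So $c=|\lambda|$ is the same for all rows and all views.

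The centered signal $(\bS_d-\mu_d\one^\top)A_d$ thus has the same characteristic function in both representations. This function is positive by \eqref{eq:generator}. Dividing by it shows that the remainders have the same law. Multiplying the two factors gives the converse.

(b) Apply Theorem~\ref{thm:single}(b), under its second alternative, to the remainder $\bZ_dB_d+(\mu_d\one^\top A_d+\bE_d)$, and argue as in (a).

(c) The remainder is symmetric about $\mu_d\one^\top A_d$, and a probability law has at most one center of symmetry. Hence $\mu_d^{(1)}\one^\top A_d^{(1)}=c\,\mu_d^{(2)}\one^\top P_{A_d}A_d^{(1)}$. Under full row rank this gives $\mu_d^{(1)}\one^\top=c\,\mu_d^{(2)}\one^\top P_{A_d}$. If $\mu_d^{(1)}\neq0$, all entries of $\one^\top P_{A_d}$ must equal one sign $\varepsilon_d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:elliptical}]
Part (a) follows from Theorem~\ref{thm:single}(a) and \eqref{eq:forms}. Write $\Sigma^{(2)}=\kappa\Sigma^{(1)}$.

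For (b) we use the following observation. Let $f$ be continuous with $f(0)=0$, and suppose that $f(\beta s)-f(\beta's)$ is tame for some $\beta>\beta'>0$. Then $f$ is tame. Indeed, put $\tau=\beta'/\beta$ and $\eta(s)=f(s)-f(\tau s)$. Then $\eta$ is tame, $\eta(0)=0$, and $f(s)=\sum_{m\ge0}\eta(\tau^ms)$. Near $0$ this series converges uniformly with all its derivatives, and it is a polynomial if $\eta$ is.

By (a), the rows of $A_d^{(1)}$ and $A_d^{(2)}$ are in bijection, with $a_{dj}^{(2)}=\lambda_{dj}a_{dj}^{(1)}$ after reordering. Put $f_i=\log\psi^{(i)}$. Theorem~\ref{thm:single}(a) shows that $f_1(s)-f_2(\kappa\lambda_{dj}^2s)$ is tame for all $d$ and $j$. If two of the numbers $\lambda_{dj}^2$ differed, then subtracting and using the observation would show that $f_2$ is tame. By (T1) this contradicts the assumption on the loadings. So all $|\lambda_{dj}|$ equal one constant $c$. If $f_1=f_2$, the same observation forces $\kappa c^2=1$.
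\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dependent}]
Consider the $p\times1$ matrix $\bX u$. In each representation, $\Sigma^{1/2}\bU u$ is elliptical with dispersion matrix $\Sigma$, and $\bE u$ is a background with tame residual terms. If $\bU^{(2)}u$ were tame, the second signal could be moved into the background. This would give $k^{(1)}=1$ and $k^{(2)}=0$, contrary to Theorem~\ref{thm:single}(a). So that theorem applies with $k^{(1)}=k^{(2)}=1$, and the two forms are proportional.
\end{proof}

\section{Unique Factorization for the Multivariate $t$-Distribution}\label{app:t}

\subsection{The Characteristic Generator}

Let $J_\alpha,Y_\alpha,I_\alpha,K_\alpha$ be the usual Bessel functions. For $\alpha>0$ put
\[
M_\alpha(z)=\frac{2^{1-\alpha}}{\Gamma(\alpha)}\,z^\alpha K_\alpha(z),\qquad M_\alpha(0)=1 .
\]
This function is holomorphic on the Riemann surface of the logarithm. A vector with law $t_N(\nu,0,Q)$ is a $\mathcal N(0,Q)$ vector divided by $\sqrt\tau$, for an independent $\tau\sim\Gamma(\nu/2,\nu/2)$. By \cite[10.32.10]{dlmf}, its generator is
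\begin{equation}\label{eq:generator}
\psi(s)=\mathbb E\,e^{-s/(2\tau)}=M_{\nu/2}(\sqrt{\nu s})>0 .
\end{equation}
We use the following standard facts, in which $x>0$.
\begin{itemize}
\item[(K1)] $M_\alpha(x)=P(x^2)+w_\alpha(x)\tilde P(x^2)$ with $P,\tilde P$ entire and $P(0)=1$. Here $w_\alpha(x)=x^{2\alpha}$ for non-integer $\alpha$, and $w_\alpha(x)=x^{2\alpha}\log x$ for integer $\alpha$ \cite[\S\S10.25, 10.27, 10.31]{dlmf}.
\item[(K2)] $K_\alpha(xe^{i\pi})=e^{-i\pi\alpha}K_\alpha(x)-i\pi I_\alpha(x)$, and $K_\alpha I_\alpha'-K_\alpha'I_\alpha=1/x$ \cite[\S\S10.34, 10.28]{dlmf}.
\item[(K3)] As $x\to\infty$, we have $K_\alpha(x)/I_\alpha(x)=O(e^{-2x})$ and the asymptotic expansion \cite[\S10.40]{dlmf}
\[
I_\alpha(x)\sim\frac{e^x}{\sqrt{2\pi x}}\sum_{k\ge0}\frac{(-1)^k}{k!\,(8x)^k}\prod_{l=1}^k\big(4\alpha^2-(2l-1)^2\big).
\]
\item[(K4)] For an integer $n\ge0$, $M_{n+1/2}(z)=e^{-z}\theta_n(z)$, where $\theta_n$ is a real polynomial of degree $n$, the normalized reverse Bessel polynomial. Its zeros have negative real part \cite[\S15.7]{watson1944}. We have $\theta_0=1$, $\theta_1=1+z$ and $\theta_2=1+z+z^2/3$. For $\re\zeta>0$, $K_\alpha(i\zeta)$ is a nonzero constant multiple of the Hankel function $H_\alpha(\zeta):=J_\alpha(\zeta)-iY_\alpha(\zeta)$ \cite[10.27.8]{dlmf}.
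\item[(K5)] For $\re\zeta>0$, we have $J_\alpha Y_\alpha'-Y_\alpha J_\alpha'=2/(\pi\zeta)$ and \cite[\S13.73]{watson1944}
\[
J_\alpha\,\partial_\alpha Y_\alpha-Y_\alpha\,\partial_\alpha J_\alpha=-\frac4\pi F_\alpha(\zeta),\qquad F_\alpha(\zeta):=\int_0^\infty K_0(2\zeta\sinh t)\,e^{-2\alpha t}\,dt .
\]
\item[(K6)] For $\re\zeta>0$ \cite[10.22.46, 10.32.16]{dlmf},
\[
K_0(x\zeta)=\int_0^\infty\frac{yJ_0(xy)}{y^2+\zeta^2}\,dy,\qquad \int_0^\infty J_0(2x\sinh t)\,e^{-2\alpha t}\,dt=I_\alpha(x)K_\alpha(x)>0 .
\]
\end{itemize}

\subsection{Independence of the Rescaled Generators}

Rescaling a Bessel polynomial moves its zeros along rays. We first show that each $\theta_n$ has a zero on a ray that contains no zero of the earlier ones.

\begin{lemma}\label{lem:zeros}
For $n\ge1$, let $\vartheta_n\in(\pi/2,\pi]$ be the smallest argument of a zero of $\theta_n$ in the closed upper half-plane. Then $\vartheta_1>\vartheta_2>\vartheta_3>\cdots$.
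\end{lemma}

\begin{proof}
We have $\vartheta_1=\pi$ and $\vartheta_2=5\pi/6$. Let $\mathcal Q$ be the open first quadrant. By (K4) and induction, it suffices to prove the following: if $\alpha_0\geq1/2$ and $\zeta_0\in\mathcal Q$ is a zero of $H_{\alpha_0}$, then for every $\alpha>\alpha_0$ the function $H_\alpha$ has a zero in $\mathcal Q$ with smaller argument than $\zeta_0$.

Insert the first formula of (K6) into $F_\alpha$. The double integral converges absolutely, because $|J_0(v)|\le Cv^{-1/2}$. The second formula of (K6) then gives
\[
F_\alpha(\zeta)=\int_0^\infty\frac{y\,I_\alpha(y)K_\alpha(y)}{y^2+\zeta^2}\,dy .
\]
For $\zeta\in\mathcal Q$ we have $\im\zeta^2>0$, and therefore $\im F_\alpha(\zeta)<0$.

At a zero of $H_\alpha$ we have $J_\alpha=iY_\alpha$, so (K5) becomes
\[
-Y_\alpha H_\alpha'=\frac2{\pi\zeta},\qquad -Y_\alpha\,\partial_\alpha H_\alpha=-\frac4\pi F_\alpha(\zeta).
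\]
In particular the zero is simple. By the implicit function theorem, $\zeta_0$ continues to a curve of zeros $\zeta(\alpha)\in\mathcal Q$ on a maximal interval $[\alpha_0,\alpha_*)$, and
\[
\frac{d}{d\alpha}\log\zeta(\alpha)=2F_\alpha(\zeta(\alpha)).
\]
So $\arg\zeta(\alpha)$ is strictly decreasing.

It remains to show that $\alpha_*=\infty$. The bounds $|K_0(z)|\le K_0(\re z)\le C(1+|\log\re z|)$ give $|F_\alpha(\zeta)|\le C'(1+|\log\re\zeta|)$, uniformly in $\alpha\ge1/2$. Along the curve, $|\zeta|\cos(\arg\zeta_0)\le\re\zeta\le|\zeta|$. Hence $|\frac{d}{d\alpha}\log\zeta|\le C''(1+|\log\zeta|)$.

If $\alpha_*<\infty$, Gr\"onwall's inequality shows that $\log\zeta(\alpha)$ and its derivative are bounded. So $\zeta(\alpha)$ converges to a zero $\zeta_*\neq0$ of $H_{\alpha_*}$ with argument in $[0,\pi/2)$. It is not real, since $J_{\alpha_*}$ and $Y_{\alpha_*}$ are real on the positive axis and have no common zero by (K5). Thus $\zeta_*\in\mathcal Q$ and the curve extends beyond $\alpha_*$, a contradiction.
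\end{proof}

\begin{theorem}\label{thm:bessel}
Let $(\alpha_j,b_j)$, $j=1,\dots,r$, be distinct pairs of positive numbers, and let $m_j$ be integers. Suppose that
\[
g(x)=\sum_{j=1}^rm_j\log M_{\alpha_j}(b_j|x|)
\]
is smooth near $x=0$. Then $m_j=0$ whenever $\alpha_j\ne1/2$, and $\sum_jm_jb_j=0$.
\end{theorem}

\begin{proof}
Discard the indices with $m_j=0$. The function $G(z)=\prod_jM_{\alpha_j}(b_jz)^{m_j}$ is meromorphic on the Riemann surface of the logarithm.

\emph{Step 1: $G(ze^{i\pi})=G(z)$.} The form of the expansion (K1) is preserved by rescaling $x$. So, for small $x>0$,
\[
g(x)=\Phi\big(x^2,w_{\alpha_1}(x),\dots,w_{\alpha_r}(x)\big),
\]
with $\Phi$ holomorphic near the origin of $\mathbb C^{r+1}$. Expanding $\Phi$ and collecting terms gives an absolutely convergent series $g(x)=\sum_{\beta,l}g_{\beta,l}\,x^\beta(\log x)^l$.

All arguments of $\Phi$ are $O(x^\delta)$ for some $\delta>0$. Hence only finitely many terms have $\beta$ below any given bound, and Taylor's theorem for $\Phi$ shows that the series is also an asymptotic expansion as $x\downarrow0$. Since $g$ is smooth and even, it has an asymptotic expansion in powers of $x^2$. Such expansions are unique, so $g_{\beta,l}=0$ unless $l=0$ and $\beta$ is an even integer. Thus $g$ is a convergent power series in $x^2$ near $0$. The claim follows from $G(x)=e^{g(x)}$ and the identity theorem.

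\emph{Step 2: every $\alpha_j$ lies in $\frac12+\mathbb Z$.} Put $u_\alpha(x)=K_\alpha(xe^{i\pi})$. By (K2),
\[
\re u_\alpha=\cos(\pi\alpha)K_\alpha,\qquad \im u_\alpha=-\sin(\pi\alpha)K_\alpha-\pi I_\alpha .
\]
So $u_\alpha(x)\ne0$ for large $x$, and the Wronskian in (K2) gives
\[
x\,\im\frac{u_\alpha'(x)}{u_\alpha(x)}=-\frac{\pi\cos(\pi\alpha)}{|u_\alpha(x)|^2}.
\]
By Step 1, $G(xe^{i\pi})=G(x)$ is positive, so its logarithmic derivative in $x$ is real. The factors $(b_jxe^{i\pi})^{\alpha_j}$ have constant argument. Therefore, for large $x$,
\begin{equation}\label{eq:phase}
\sum_j\frac{m_j\cos(\pi\alpha_j)}{|u_{\alpha_j}(b_jx)|^2}=0 .
\end{equation}

By (K3), $|u_\alpha|^2=\pi^2I_\alpha^2\,(1+O(e^{-2x}))$, and
\[
|u_\alpha(x)|^{-2}\sim\frac{2x}{\pi}\,e^{-2x}\sum_{k\ge0}p_k(\alpha^2)\,x^{-k},
\]
where $p_k$ is a polynomial of degree at most $k$. The terms of top degree in the series in (K3) form the series of $\exp(-\alpha^2/(2x))$, whose inverse square is $\exp(\alpha^2/x)$. So $p_k$ has degree exactly $k$, with leading coefficient $1/k!$.

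Suppose that $\cos(\pi\alpha_j)\ne0$ for some $j$. Among these indices let $b$ be the smallest value of $b_j$, and let $J$ be the set of those that attain it. Multiply \eqref{eq:phase} by $e^{2bx}/x$. The terms outside $J$ vanish or decay exponentially, so comparing expansions gives
\[
\sum_{j\in J}m_j\cos(\pi\alpha_j)\,p_k(\alpha_j^2)=0\qquad\text{for all }k\ge0 .
\]
The $p_k$ span all polynomials, and the numbers $\alpha_j^2$, $j\in J$, are distinct. Interpolation gives $m_j\cos(\pi\alpha_j)=0$ for $j\in J$, a contradiction.

\emph{Step 3: every $\alpha_j$ equals $\frac12$.} Write $\alpha_j=n_j+\frac12$. By (K4),
\[
G(z)=\exp\Big(-z\sum_jm_jb_j\Big)\prod_j\theta_{n_j}(b_jz)^{m_j}.
\]
This function is meromorphic on $\mathbb C$ and even, and its zeros and poles all lie in the open left half-plane. So it has none.

Suppose that $n=\max_jn_j\ge1$. Let $z_0$ be the zero of $\theta_n$ of largest modulus on the ray $\arg z=\vartheta_n$, and let $b$ be the smallest $b_j$ with $n_j=n$. Consider the point $z_0/b$. The factors with $n_j<n$ do not vanish there, by Lemma~\ref{lem:zeros}. Nor do those with $n_j=n$ and $b_j>b$, by the choice of $z_0$. So exactly one of the polynomials $\theta_{n_j}(b_jz)$ vanishes there, and $G$ has a zero or a pole. This is a contradiction.

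Hence all $n_j=0$ and $G(z)=\exp(-z\sum_jm_jb_j)$. Since $G$ is even, $\sum_jm_jb_j=0$.
\end{proof}

We close with a consequence that does not refer to the matrix model. It identifies convolution-$t$ distributions \cite{hansen2024} with no condition on the number or the ranges of the summands.

\begin{corollary}\label{cor:factorization}
Let $\bX=\bW+\sum_{j=1}^k\bU_j$ be a sum of independent vectors in $\R^N$, where $\bW$ has finite moments of all orders and $\bU_j\sim t_N(\nu_j,0,Q_j)$ with $0<\nu_j<\infty$ and $0\ne Q_j\succeq0$. Suppose that no two Cauchy summands have proportional dispersion matrices. Among such representations, the law of $\bX$ determines the multiset of pairs $(\nu_j,Q_j)$ and the law of $\bW$.
\end{corollary}

\begin{proof}
Take two representations and work in setting (M). Theorem~\ref{thm:separation}, Lemma~\ref{lem:transversal}(a) and Theorem~\ref{thm:bessel} match the summands of rank at least two, exactly as in the proof of Theorem~\ref{thm:single}. Cancel their characteristic functions, and group the summands of rank one by direction. We obtain pairwise non-proportional linear forms $\ell_1,\dots,\ell_m$ such that $\sum_lg_l(\ell_l(x))$ is smooth near $0$, where each $g_l$ is an integer combination of functions $\log M_\alpha(b|\cdot|)$.

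For $l\ge2$ choose $w_l$ with $\ell_l(w_l)=0$ and $\ell_1(w_l)=1$. Applying $\prod_{l\ge2}(w_l\cdot\nabla)$ shows that the distribution $g_1^{(m-1)}$ is smooth near $0$, and hence so is $g_1$. The same holds for every $g_l$. Theorem~\ref{thm:bessel} now matches the summands of rank one. Dividing by their characteristic functions identifies the law of $\bW$.
\end{proof}

\end{document}
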